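# Tight Bias Floors for Contractive Decentralized Optimization with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized gradient descent (DGD) can follow the minimizer of a temporally weighted streaming objective because its update is a contraction. Its fixed point, however, is biased. We determine how small this bias can be for any contractive method. We consider scalar decisions, smooth strongly convex losses, and identical time-invariant agents that send $r$ real numbers per round and hear only a weighted sum of their neighbors' messages. Updates may be nonlinear and nonsmooth, and may use any finite amount of memory. Suppose the network update is a Euclidean contraction with factor $1-\varepsilon$ for all positive semidefinite mixing matrices with spectral gap at least $\delta\le1/2$, signed weights being allowed. We prove that its worst-case bias is at least of order $\min\{1,\varepsilon/\delta\}^r$. For fixed $r$ and condition number, a cascade of $r$ DGD-type stages attains this order. Thus no such contraction is exact, DGD is order-optimal for $r=1$, and each extra transmitted number gains exactly one power. The lower bound needs only a finite steady-state sensitivity to link perturbations. Under uniform temporal weights, it determines the order of the minimax asymptotic tracking error of contractive methods.

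**Index Terms**—Decentralized optimization, streaming data, contraction mappings, bias, tracking error, lower bounds.

## I. Introduction

A network that learns from a data stream has no final iteration. Its objective keeps moving, and rounding errors, link noise and faults keep entering its state. Contractive updates suit this situation: they have one fixed point for each objective and forget every perturbation geometrically.

Ul Abrar, Michelusi and Larsson [1], [2] use this property, within the framework of [3], to study DGD [4] on temporally weighted objectives. They split the tracking error (TE) into a fixed-point tracking term and a bias. Under uniform weights the first term vanishes. What remains is a floor of order $\varepsilon/\delta$, where $1-\varepsilon$ is the contraction factor and $\delta$ is the spectral gap. Their analysis would apply to other contractions as well. This raises the question of whether a better contraction could remove the floor.

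Earlier work does not settle this question. EXTRA [5] and gradient tracking [6] are exact, but they rely on conserved quantities and are not contractions on their full state space. Other exact methods tolerate perturbations by having a continuum of equilibria [7], [8]. The tension between exactness and robustness is also familiar from dynamic average consensus [9]. The impossibility results in [6], [10] concern methods without auxiliary memory, and one more state variable evades them. On the constructive side, Franceschelli and Gasparri [11] cascade leaky consensus filters to reduce the steady-state error of averaging. We know of no matching converse for nonlinear methods with memory.

We prove such a converse for scalar decisions and identical time-invariant agents that hear only a mixture of $r$-dimensional messages. For fixed $r$ and condition number, and for small $\varepsilon$, the smallest worst-case bias of a Euclidean $(1-\varepsilon)$-contraction is

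$$
\Theta\big(\min\{1,\varepsilon/\delta\}^{\,r}\big).
$$

Local memory does not affect this order. More generally, if steady-state messages amplify link offsets by at most $\Gamma$, then the bias is at least of order $(1+\delta\Gamma)^{-r}$. This is a quantitative counterpart of the internal model principle [12]: exactness requires infinite gain.

As in [1], mixing weights may be negative. For nonnegative weights, we show that exactness remains impossible and that the same order holds for linear rules. The general bound cannot be obtained by linearizing on a small network, since a nonsmooth rule can be exact for averaging on every two-agent network (Section V). Our proof instead builds a network adapted to the rule.

*Notation:* $\|\cdot\|$ is the Euclidean norm, also for stacked vectors, and $\|\cdot\|_F$ is the Frobenius norm. The all-ones vector is $\mathbf 1$, and $\mathbf J_N=\mathbf 1\mathbf 1^\top/N$. An $N\times N$ matrix acts blockwise on a stack of $N$ vectors. The relation $\mathbf X\succeq0$ means that $\mathbf X$ is symmetric and positive semidefinite.

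## II. System Model

Fix $\delta\in(0,1/2]$. Let $\mathcal M_\delta$ be the set of symmetric matrices $\mathbf M$, of any size $N\ge1$, such that $\mathbf M\mathbf 1=\mathbf 1$ and the other $N-1$ eigenvalues lie in $[0,1-\delta]$. The nonzero entries of $\mathbf M$ define the communication graph.

Let $\mathcal F$ be the set of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R$ whose minimizers lie in $[-C,C]$. Put $\kappa=L/\mu$. Agent $n$ receives a loss $\ell_{n,t}\in\mathcal F$ at each time $t\ge1$. Given nonnegative weights $a_i(t)$ that sum to one, its objective and the network's target are

$$
\overline f_{n,t}=\sum_{i=1}^t a_i(t)\ell_{n,i}\in\mathcal F,
\qquad
\overline w_t^*=\arg\min_w\sum_{n=1}^N\overline f_{n,t}(w).
$$

A *rule with message size $r$* gives each agent a state $\mathbf x_n\in\mathbb R^p$, where $p\ge r$ is arbitrary. The first $r$ coordinates form the message $\mathbf y_n$. With local objectives $f_n\in\mathcal F$, one round is

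$$
\mathbf z_n=\sum_k[\mathbf M]_{nk}\mathbf y_k,
\qquad
\mathbf x_n^+=\varphi_{f_n}(\mathbf x_n,\mathbf z_n). \tag{1}
$$

The agent's estimate is $w_n=o_{f_n}(\mathbf x_n)$, where each $o_f$ is continuous. The maps $\varphi_f$ and $o_f$ may depend arbitrarily on $f$, so exact local minimization is allowed. They may also depend on $\delta,\mu,L,C$. They do not otherwise depend on the agent, the network or the time.

When the time-$t$ samples arrive, the agents perform $E\ge1$ rounds with $f_n=\overline f_{n,t}$. Writing $\mathbf w_t$ for the resulting estimates, define

$$
\mathrm{TE}(t)=N^{-1/2}\|\mathbf w_t-\overline w_t^*\mathbf 1\|,
\qquad
\mathrm{ATE}=\limsup_{t\to\infty}\mathrm{TE}(t).
$$

These are the errors of [1] divided by $\sqrt N$.

## III. Cascaded Gradient Descent for Streaming Data

Our upper bounds place the multi-stage averaging filter of [11] inside a gradient loop. For $0<\varepsilon\le1/(2r\kappa)$, set

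$$
\theta=2r\kappa\varepsilon,\qquad \omega=1-\frac1{2r\kappa},\qquad \psi_f(w)=w-\frac{f'(w)}L .
$$

Each agent holds one entry of each of $\mathbf v^1,\dots,\mathbf v^r\in\mathbb R^N$. Let $\psi$ apply $\psi_{f_n}$ to entry $n$. One round of the *cascade* is

$$
\begin{aligned}
\mathbf v^{1,+}&=(1-\theta)\mathbf M\mathbf v^1+\theta\,\psi(\mathbf v^r),\\
\mathbf v^{j,+}&=(1-\theta)\mathbf M\mathbf v^j+\theta\,\mathbf v^{j-1},\qquad j=2,\dots,r.
\end{aligned} \tag{2}
$$

The estimate is $\mathbf w=\mathbf v^r$. We take the scaled variables $\mathbf x^j=\omega^j\mathbf v^j$ as both state and message. For $r=1$, this is DGD with step size $\theta/L$ and mixing matrix $(1-\theta)\mathbf M+\theta\mathbf I$.

## IV. Tracking Error Analysis

We study rules with the property that drives the analysis in [1].

**Assumption 1 (contraction).** For every $\mathbf M\in\mathcal M_\delta$ and all $f_n\in\mathcal F$, the stacked update (1) is $(1-\varepsilon)$-Lipschitz in the Euclidean norm, where $\varepsilon\in(0,1)$.

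DGD with step size $\eta\le1/(L+\mu)$ satisfies this assumption with $\varepsilon=\eta\mu$ [1, Lemma 1].

**Lemma 1.** *The cascade satisfies Assumption 1.*

*Proof.* Since $\psi$ is $(1-1/\kappa)$-Lipschitz and $\omega^r\ge1-1/(2\kappa)$, the map
$\Psi(\mathbf x)=(\psi(\omega^{-r}\mathbf x^r),\mathbf x^1,\dots,\mathbf x^{r-1})$
is nonexpansive. The update is $(1-\theta)\mathbf M\mathbf x+\theta\omega\Psi(\mathbf x)$. Its Lipschitz constant is at most $1-\theta+\theta\omega=1-\varepsilon$. ∎

The lower bound needs only a weaker property, which concerns steady states and says nothing about how they are reached.

**Assumption 2 (finite gain).** An agent with objective $f$ and constant input $\mathbf z\in\mathbb R^r$ has a steady-state message $Y_f(\mathbf z)\in\mathbb R^r$ and estimate $O_f(\mathbf z)$, both continuous in $\mathbf z$. There is $\Gamma<\infty$ with the following property. For every principal submatrix $\mathbf B$ of a matrix in $\mathcal M_\delta$ and all objectives $f_n\in\mathcal F$, the maps

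$$
Y(\mathbf z)=(Y_{f_n}(\mathbf z_n))_n,\qquad D(\mathbf z)=\mathbf z-\mathbf BY(\mathbf z)
$$

satisfy, for all $\mathbf z,\mathbf z'$,

$$
\|Y(\mathbf z)-Y(\mathbf z')\|\le\Gamma\|D(\mathbf z)-D(\mathbf z')\|. \tag{3}
$$

Here $D(\mathbf z)$ is the external input that holds a group of agents in the steady state $\mathbf z$. It may come from link offsets or from the other agents. Thus $\Gamma$ bounds the amplification of that input into the group's messages.

**Lemma 2.** *Assumption 1 implies Assumption 2 with $\Gamma=2/\varepsilon$.*

The proof is in the Appendix.

By (3), $\|\mathbf z-\mathbf z'\|\le(1+\Gamma)\|D(\mathbf z)-D(\mathbf z')\|$. Invariance of domain then shows that $D$ is a homeomorphism of the whole space. In particular, every network has a unique equilibrium $\widetilde{\mathbf z}=\mathbf MY(\widetilde{\mathbf z})$. Under Assumption 1, it corresponds to the fixed point of (1).

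Let $\widetilde{\mathbf w}$ be the equilibrium estimates and $w^*$ the minimizer of $\sum_nf_n$. The *bias* is $N^{-1/2}\|\widetilde{\mathbf w}-w^*\mathbf 1\|$.

### A. A lower bound on the bias

Our main result uses only the two objectives $f_\pm(w)=\frac\mu2(w\mp C)^2$.

**Theorem 1.** *Under Assumption 2, there are $\mathbf M\in\mathcal M_\delta$ and objectives $f_n\in\{f_+,f_-\}$ for which the bias is at least*

$$
\frac C8\,\big[128(1+\delta\Gamma)\big]^{-r}. \tag{4}
$$

*Under Assumption 1, there is therefore such an instance with bias at least*

$$
\frac C8\left(\frac{\min\{1,\varepsilon/\delta\}}{384}\right)^{r}. \tag{5}
$$

The proof is in the Appendix. Its idea is that a population of agents in steady state can be wired into a network whenever certain moments of their inputs and messages satisfy convex constraints. If no such population has a large error, convex duality gives a quadratic inequality, described by an $r\times r$ matrix, that the steady states obey. The next lemma extends this inequality to isolated agents, losing one factor of order $1+\delta\Gamma$ per singular value. It then contradicts the fact that isolated agents holding $f_+$ and $f_-$ must disagree.

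**Lemma 3.** *Let $K\ge1$. Let $A:\mathbb R^n\to\mathbb R^n$ be continuous and satisfy*

$$
\|\mathbf b-\mathbf b'\|\le K\|\mathbf b-\mathbf b'+\nu(A(\mathbf b)-A(\mathbf b'))\| \tag{6}
$$

*for all $\mathbf b,\mathbf b'$ and $\nu\in[0,1/2]$. Let $\mathbf b^*$ solve $\mathbf b^*+A(\mathbf b^*)/2=\mathbf 0$, and let $\rho>K\|A(\mathbf 0)\|/2$. Suppose that $\mathbf T+\mathbf T^\top\succeq0$ and that $\mathbf T$ has at most $r$ distinct nonzero singular values. If $\beta>0$ and $A(\mathbf b)^\top\mathbf T\mathbf b\le\beta^2$ whenever $\|\mathbf b\|\le3\rho$, then*

$$
\sqrt{\mathbf b^{*\top}\mathbf T\mathbf b^*}+\beta\le2(64K)^r\beta .
$$

The network in Theorem 1 may have negative weights, and its size depends on the rule. Negative weights are not needed to exclude exactness.

**Proposition 1.** *Suppose Assumption 2 holds and isolated agents with objectives $f_\pm$ have equilibrium estimates $\pm C$. For every $\zeta>0$, there are an entrywise nonnegative $\mathbf M\in\mathcal M_\delta$ and objectives in $\{f_+,f_-\}$ for which some agent's equilibrium error exceeds $2C-\zeta$.*

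Both results are proved in the Appendix.

**Remark 1.** Theorem 1 does not contradict the exact methods in [5]–[8]. It shows that an exact method in this communication model cannot have unique steady states with finite gain. The gain concerns messages, so the estimates of such a method may still be insensitive to perturbations.

### B. Fixed-point tracking error of the cascade

We consider uniform weights $a_i(t)=1/t$ and discounted weights $a_i(t)=(1-\gamma)\gamma^{t-i}/(1-\gamma^t)$, where $\gamma\in(0,1)$. With $c_t=a_t(t)$, both satisfy

$$
\overline f_{n,t+1}=(1-c_{t+1})\overline f_{n,t}+c_{t+1}\ell_{n,t+1}. \tag{7}
$$

Let $\widetilde{\mathbf x}_t$ be the cascade's fixed point for the time-$t$ objectives.

**Lemma 4.** *On every $\mathbf M\in\mathcal M_\delta$, the cascade has bias at most $2\kappa C\min\{1,\theta/\delta\}^r$. Under (7),*

$$
N^{-1/2}\|\widetilde{\mathbf x}_{t+1}-\widetilde{\mathbf x}_t\|\le8r\kappa^{3/2}C\,c_{t+1}.
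$$

The proof is in the Appendix. We now apply the fixed-point recursion of [1]. With $\alpha=(1-\varepsilon)^E$, Lemma 1 gives

$$
\|\mathbf x_{t+1}-\widetilde{\mathbf x}_{t+1}\|\le\alpha\|\mathbf x_t-\widetilde{\mathbf x}_t\|+\alpha\|\widetilde{\mathbf x}_{t+1}-\widetilde{\mathbf x}_t\|.
$$

The output map has Lipschitz constant $\omega^{-r}\le2$. Therefore

$$
\mathrm{TE}(t)\le\frac{2\alpha^t}{\sqrt N}\|\mathbf x_0-\widetilde{\mathbf x}_1\|
+16r\kappa^{3/2}C\sum_{i=1}^{t-1}\alpha^{t-i}c_{i+1}
+2\kappa C\min\Big\{1,\frac\theta\delta\Big\}^r. \tag{8}
$$

### C. Specialization to canonical temporal weights

*1) Uniform weights.* Let $\mathrm{ATE}^*(r,\varepsilon,\delta)$ be the infimum of the worst-case ATE over rules with message size $r$ that satisfy Assumption 1. The worst case is over $\mathcal M_\delta$ and all streams in $\mathcal F$.

**Theorem 2.** *Under uniform weights, for every $E\ge1$ and $0<\varepsilon\le1/(2r\kappa)$,*

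$$
\frac C8\left(\frac{\min\{1,\varepsilon/\delta\}}{384}\right)^r
\le\mathrm{ATE}^*(r,\varepsilon,\delta)
\le2\kappa C\min\Big\{1,\frac{2r\kappa\varepsilon}\delta\Big\}^r .
$$

*The lower bound also holds under any other temporal weights.*

*Proof.* On the network of Theorem 1, use the constant streams $\ell_{n,t}=f_n$. The iterates converge to the fixed point, so the ATE equals the bias. For the upper bound, the sum in (8) tends to zero because $c_t=1/t$. ∎

**Remark 2.** For fixed $\kappa$, the DGD floor in [1, Theorem 1] is $\mathcal O(C\varepsilon/\delta)$ in our normalization. No rule satisfying Assumption 1 with the same message size improves this order, whatever its memory or local computation. Reducing the order requires larger messages.

*2) Exponentially discounted weights.* The drift now persists and must be balanced against the bias.

**Theorem 3.** *Under discounted weights, on every $\mathbf M\in\mathcal M_\delta$, the cascade satisfies*

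$$
\mathrm{ATE}\le16r\kappa^{3/2}C\,\frac{1-\gamma}{\varepsilon E}+2\kappa C\Big(\frac{2r\kappa\varepsilon}\delta\Big)^r .
$$

*If $\xi=(1-\gamma)/(\delta E)\le1$, then the choice $\varepsilon=\delta\xi^{1/(r+1)}/(2r\kappa)$ gives*

$$
\mathrm{ATE}\le34r^2\kappa^{5/2}C\,\xi^{r/(r+1)}.
$$

*Proof.* In (8), use $c_t\to1-\gamma$ and $\alpha/(1-\alpha)\le1/(\varepsilon E)$. Then substitute the stated $\varepsilon$. ∎

**Remark 3.** The same balance for DGD gives the exponent $1/2$. Theorem 3 is only an upper bound. A rule may track faster than its contraction factor guarantees, so we do not claim that $r/(r+1)$ is optimal.

## V. Examples

*Linear rules, in any dimension.* Take the losses $\frac\mu2\|\mathbf w-\mathbf c\|^2$ on $\mathbb R^d$. Suppose that $Y=\mathbf P\mathbf z+\mathbf Q\mathbf c$ and $O=\mathbf R\mathbf z+\mathbf S\mathbf c$ satisfy Assumption 2, and that isolated agents are exact. Then $\mathbf G=(\mathbf I-\mathbf P)^{-1}\mathbf P$ has spectral norm at most $\Gamma$.

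Give two agents the data $\pm\mathbf c$ and the nonnegative mixing matrix with second eigenvalue $1-\delta s$, where $s\in[1,2]$. Their errors are $\pm\mathbf H(s)\mathbf c$, with

$$
\mathbf H(s)=\mathbf I-\delta s\,\mathbf R(\mathbf I+\mathbf G)(\mathbf I+\delta s\mathbf G)^{-1}(\mathbf I+\mathbf G)\mathbf Q .
$$

Sylvester's determinant identity gives $\det\mathbf H(s)=q(s)/\det(\mathbf I+\delta s\mathbf G)$, where $q$ is a polynomial of degree at most $r$ and $q(0)=1$. The extremal property of Chebyshev polynomials gives $\max_{[1,2]}|q|\ge6^{-r}$. Hence, for some $s$,

$$
\|\mathbf H(s)\|_2\ge[6(1+2\delta\Gamma)]^{-r/d}.
$$

For linear rules, two agents with nonnegative weights thus suffice. The exponent is the number of $d$-dimensional vectors per message.

*A nonsmooth rule.* For $d=1$, consider Aitken extrapolation, with $\mathbf z=(z^{(1)},z^{(2)})$:

$$
Y=(c,z^{(1)}),\qquad O=c+\frac{z^{(1)}-c}{1-\widehat\lambda}.
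$$

Here $\widehat\lambda$ is $(z^{(2)}-z^{(1)})/(z^{(1)}-c)$ clipped to $[0,1-\delta]$, and $O=c$ when $z^{(1)}=c$. These maps are continuous and have gain $\Gamma=1$. If all nontrivial eigenvalues of $\mathbf M$ equal $\lambda$, then at equilibrium

$$
z^{(1)}-c=(1-\lambda)(w^*-c),\qquad z^{(2)}-z^{(1)}=\lambda(z^{(1)}-c).
$$

The rule is therefore exact for these losses on every two-agent network in $\mathcal M_\delta$. The linear calculation cannot detect its bias, whereas Theorem 1 bounds that bias from below on a larger network.

## VI. Conclusion

For identical time-invariant agents that hear only mixed messages, a bias floor is inherent in contractive decentralized optimization. For scalar decisions, signed mixing weights, and fixed $r$ and $\kappa$, its optimal order is $\min\{1,\varepsilon/\delta\}^r$. It remains open whether nonsmooth rules obey the same quantitative bound on nonnegative networks. Their optimal exponent for vector decisions is also open.

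## Appendix

We use three standard facts [13].

- **(F1)** A continuous map $F:\mathbb R^n\to\mathbb R^n$ with $\|F(\mathbf x)-F(\mathbf x')\|\ge c\|\mathbf x-\mathbf x'\|$ for some $c>0$ is a homeomorphism onto $\mathbb R^n$.
- **(F2)** Suppose a continuous homotopy from a closed ball of $\mathbb R^n$ into $\mathbb R^n$ never vanishes on the boundary. If its initial map is injective and vanishes inside the ball, then its final map has a zero inside the ball.
- **(F3)** A correspondence from a compact convex subset of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point (Kakutani).

### Proof of Lemma 2

Take $\mathbf M=\mathbf J_2$ and change only the second agent's message. Assumption 1 shows that $\varphi_f$ is $2$-Lipschitz in $\mathbf z$.

We next show that $\mathbf x\mapsto\varphi(\mathbf x,\mathbf M\mathbf y+\mathbf d)$ is a $(1-\varepsilon)$-contraction for every $\mathbf M\in\mathcal M_\delta$ and every offset $\mathbf d$. First let $\mathbf M$ be invertible, and consider $\mathbf M\otimes\mathbf J_k\in\mathcal M_\delta$. Give $k-1$ copies of agent $n$ the state $\mathbf x_n$. Fix the remaining copy at a state with message $k[\mathbf M^{-1}\mathbf d]_n$. The received mixtures are then $(1-1/k)\mathbf M\mathbf y+\mathbf d$. Apply Assumption 1 to two choices of $\mathbf x$, discard the updates of the fixed copies, and let $k\to\infty$. The claim extends to all of $\mathcal M_\delta$, because its invertible members are dense in it.

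Fixing some agents' states at zero proves the same claim for every principal submatrix $\mathbf B$. Taking $\mathbf B=[1/N]$ and letting $N\to\infty$ shows that $\varphi_f(\cdot,\mathbf z)$ is a $(1-\varepsilon)$-contraction. Its fixed point $X_f(\mathbf z)$ is continuous in $\mathbf z$ and defines $Y_f$ and $O_f$.

Finally, the stack $X(\mathbf z)$ is fixed by $\mathbf x\mapsto\varphi(\mathbf x,\mathbf B\mathbf y+D(\mathbf z))$. Hence

$$
\|X(\mathbf z)-X(\mathbf z')\|\le(1-\varepsilon)\|X(\mathbf z)-X(\mathbf z')\|+2\|D(\mathbf z)-D(\mathbf z')\|.
$$

Since messages are coordinates of the state, (3) follows. ∎

### Proof of Lemma 3

Write $|\mathbf v|_T=\sqrt{\mathbf v^\top\mathbf T\mathbf v}$, which is a seminorm, and $g(\mathbf v)=|\mathbf v|_T+\beta$. Denote the distinct nonzero singular values of $\mathbf T$ by $h_i^2$, with $h_i>0$.

Call $H>0$ *good* if it lies outside every interval $(h_i/8,\,8Kh_i)$. Let $h(H)$ be the largest $h_i$ below $H$, or zero if there is none. For good $H$, we have $h(H)\le H/(8K)$, and every $h_i$ above $H$ is at least $8H$. Split $\mathbf v$ along the corresponding right singular spaces and apply $|\mathbf v|_T^2\le\|\mathbf v\|\|\mathbf T\mathbf v\|$ to each part. This gives

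$$
|\mathbf v|_T\le h(H)\|\mathbf v\|+\frac{\|\mathbf T\mathbf v\|}{8H}. \tag{9}
$$

*Step 1: an approximation to $\mathbf b^*$ at each good scale.* Put $H_0=K\beta/\rho$. For good $H\ge H_0$, consider the equations

$$
\mathbf b+\nu A(\mathbf b)=\mathbf T\mathbf b/H^2,\qquad\nu\in[0,1/2]. \tag{10}
$$

Let $\mathbf b$ be a solution with $\|\mathbf b\|\le3\rho$. Taking the inner product with $\mathbf T\mathbf b$ gives $\|\mathbf T\mathbf b\|\le Hg(\mathbf b)$. By (9),

$$
g(\mathbf b)\le\frac87\beta+\frac{H\|\mathbf b\|}{7K}.
$$

Inequality (6) with $\mathbf b'=\mathbf 0$ then yields

$$
\|\mathbf b\|\le\rho+\frac{Kg(\mathbf b)}H\le\frac{15}7\rho+\frac17\|\mathbf b\|,
$$

so $\|\mathbf b\|\le5\rho/2$. Thus (10) has no solution on the sphere of radius $3\rho$. At $\nu=0$, this means that $\mathbf I-\mathbf T/H^2$ is invertible. By (F2), there is a solution $\mathbf b_H$ inside the ball at $\nu=1/2$. By (6), it satisfies

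$$
\|\mathbf T\mathbf b\|\le Hg(\mathbf b),\qquad\|\mathbf b-\mathbf b^*\|\le Kg(\mathbf b)/H. \tag{11}
$$

The pair $(\mathbf b,H)=(\mathbf 0,H_0)$ also satisfies (11), because (6) gives $\|\mathbf b^*\|\le\rho$.

*Step 2: comparison of two scales.* Suppose $(\mathbf b,H)$ satisfies (11), and let $H'\ge H\ge H_0$ with $H'$ good. Put $g=g(\mathbf b)$ and $g'=g(\mathbf b_{H'})$. Applying (9) at $H'$ to $\mathbf b_{H'}-\mathbf b$ gives

$$
g'\le g+Kh(H')\Big(\frac gH+\frac{g'}{H'}\Big)+\frac{g+g'}8 .
$$

Since $Kh(H')\le H'/8$, it follows that

$$
g'\le\Big(\frac32+\frac{4Kh(H')}{3H}\Big)g. \tag{12}
$$

If every point of $[H,H']$ is good, then $h(H')=h(H)$, and the factor in (12) is at most $2$.

Now consider a connected component of the non-good set, formed from $k$ of the intervals. Its endpoints are good and have ratio at most $(64K)^k$. Moving from a point in its closure to its right endpoint costs a factor of at most

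$$
\frac32+\frac{(64K)^k}6\le\frac{(64K)^k}2 .
$$

Start at $(\mathbf 0,H_0)$, where $g=\beta$, and cross good stretches and non-good components alternately. There are at most $r$ intervals in total. Therefore $g(\mathbf b_H)\le2(64K)^r\beta$ for all large $H$. By (11), $\mathbf b_H\to\mathbf b^*$, which proves the lemma. ∎

### Proof of Theorem 1

Apply (3) to $k$ agents of $\mathbf J_N$ that share an objective and an input. Since the fractions $k/N$ are dense in $[0,1]$, any two steady states of one agent satisfy

$$
\|\Delta\mathbf y\|\le\Gamma\|\Delta\mathbf z-s\Delta\mathbf y\|,\qquad s\in[0,1], \tag{13}
$$

where $\Delta$ denotes their difference. By (F1), each map $\mathbf z\mapsto\mathbf z-sY_f(\mathbf z)$ is a homeomorphism.

Write $Y_\pm,O_\pm$ for the maps associated with $f_\pm$. Let $\mathbf z_\pm^*=Y_\pm(\mathbf z_\pm^*)$ be the equilibria of isolated agents. If either has error greater than $C/2$, then (4) holds with $N=1$. We may therefore assume that $|O_\pm(\mathbf z_\pm^*)|\ge C/2$. Set

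$$
K=2(1+\delta\Gamma),\qquad\beta=\frac C{5(64K)^r},\qquad y_0=\max_\pm\|Y_\pm(\mathbf 0)\|.
$$

Let $\mathcal B\subset\mathbb R^r$ be a closed ball centered at zero with radius greater than $3(1+\Gamma)y_0$.

*Step 1: coordinates for a pair of agents.* Fix a reference message $\mathbf m\in\mathcal B$. For a pair of inputs $\mathbf z=(\mathbf z_+,\mathbf z_-)$, define

$$
\begin{aligned}
\mathbf y_\pm&=Y_\pm(\mathbf z_\pm),&\mathbf u_\pm&=(\mathbf y_\pm-\mathbf z_\pm)/\delta,\\
\mathbf a_\pm&=2(\mathbf y_\pm-\mathbf m)-\mathbf u_\pm,&\mathbf b_\pm&=\mathbf u_\pm-(\mathbf y_\pm-\mathbf m),
\end{aligned}
$$

and $e(\mathbf z)=O_+(\mathbf z_+)^2+O_-(\mathbf z_-)^2$. We have

$$
\delta(\mathbf m-\mathbf b_\pm)=\mathbf z_\pm-(1-\delta)Y_\pm(\mathbf z_\pm).
$$

Thus $\mathbf b=(\mathbf b_+,\mathbf b_-)$ ranges over $\mathbb R^{2r}$. It determines both $\mathbf z$ and $\mathbf a=A_{\mathbf m}(\mathbf b)$, continuously in $(\mathbf m,\mathbf b)$.

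For $\nu\in[0,1/2]$ and $s=1-\delta(1-2\nu)/(1-\nu)$, direct substitution gives

$$
\Delta\mathbf b+\nu\Delta\mathbf a
=-\frac{1-\nu}\delta(\Delta\mathbf z-s\Delta\mathbf y)
=(1-\nu)\Delta\mathbf b+\nu\Delta\mathbf y .
$$

The first equality and (13) give $\|\Delta\mathbf y\|\le2\delta\Gamma\|\Delta\mathbf b+\nu\Delta\mathbf a\|$. The second then shows that $A_{\mathbf m}$ satisfies (6).

Choose $\rho>K\max_{\mathbf m\in\mathcal B}\|A_{\mathbf m}(\mathbf 0)\|/2$. Choose a compact set $\mathcal Z$ containing every input pair obtained from some $\mathbf m\in\mathcal B$ and $\|\mathbf b\|\le3\rho$.

*Step 2: a population with large error.* We claim that for each $\mathbf m\in\mathcal B$, some probability measure $\pi$ on $\mathcal Z$ satisfies

$$
\mathbb E_\pi[\mathbf a_+\mathbf b_+^\top+\mathbf a_-\mathbf b_-^\top]\succeq0,
\qquad\mathbb E_\pi e\ge\beta^2. \tag{14}
$$

The attainable pairs of expectations form a compact convex subset of $\mathbb R^{r\times r}\times\mathbb R$. If the claim fails, this set is strictly separated from $\{\mathbf X\succeq0\}\times[\beta^2,\infty)$. Hence there are $\mathbf T_0$ and $\lambda\ge0$ such that $\mathbf T_0+\mathbf T_0^\top\succeq0$ and

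$$
\mathbf a^\top\mathbf T\mathbf b+\lambda e(\mathbf z)<\lambda\beta^2\quad\text{on }\mathcal Z,
\qquad\mathbf T=\mathrm{diag}(\mathbf T_0,\mathbf T_0).
$$

The point $\mathbf b=\mathbf 0$ excludes $\lambda=0$, so we normalize to $\lambda=1$. The matrix $\mathbf T$ has at most $r$ distinct singular values, and Lemma 3 applies.

At $\mathbf z^*=(\mathbf z_+^*,\mathbf z_-^*)$ we have $\mathbf u=\mathbf 0$, and hence $\mathbf a=-2\mathbf b$. This is the point $\mathbf b^*$ of the lemma, and $\mathbf z^*\in\mathcal Z$ because $\|\mathbf b^*\|\le\rho$. Therefore

$$
\frac{C^2}2\le e(\mathbf z^*)<\beta^2+2\mathbf b^{*\top}\mathbf T\mathbf b^*\le8(64K)^{2r}\beta^2=\frac{8C^2}{25},
$$

a contradiction.

*Step 3: choice of the reference message.* Let $\mathcal U(\mathbf m)$ be the set of values of $\mathbb E_\pi(\mathbf u_++\mathbf u_-)/2$ over measures satisfying (14). These sets are nonempty, convex and uniformly bounded. Their graph is closed, by weak compactness of the probability measures on $\mathcal Z$.

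Apply (F3), on the product of $\mathcal B$ with a large ball, to

$$
(\mathbf m,\overline{\mathbf u})\mapsto\{\mathrm{proj}_{\mathcal B}(\mathbf m+\overline{\mathbf u})\}\times\mathcal U(\mathbf m).
$$

We obtain $\mathbf m$, a measure $\pi$ satisfying (14), and $\tau\ge0$ such that

$$
\mathbb E_\pi(\mathbf u_++\mathbf u_-)/2=\tau\mathbf m, \tag{15}
$$

where $\tau=0$ unless $\mathbf m$ lies on the boundary of $\mathcal B$.

By Carathéodory's theorem, we may take $\pi$ to have finite support. Split each pair into two agent types of equal mass. This gives types $k$ with positive masses $p_k$ summing to one. Half of the mass holds each objective.

*Step 4: construction of the network.* We use a matrix interpolation argument of the kind used in performance estimation [14]. Let $\mathbf s=(\sqrt{p_k})_k$. Let $\mathsf A,\mathsf B,\mathsf Y,\mathsf U$ have rows $\sqrt{p_k}\mathbf a_k^\top$, $\sqrt{p_k}\mathbf b_k^\top$, $\sqrt{p_k}\mathbf y_k^\top$, $\sqrt{p_k}\mathbf u_k^\top$, respectively. Put

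$$
\mathsf V=\mathsf A+\mathsf B=\mathsf Y-\mathbf s\mathbf m^\top .
$$

By (14), $\mathsf V^\top\mathsf B$ is symmetric and dominates $\mathsf B^\top\mathsf B$. With $\dagger$ denoting the pseudoinverse, the matrix $\mathbf S=\mathsf B(\mathsf V^\top\mathsf B)^\dagger\mathsf B^\top$ therefore satisfies $\mathbf S\mathsf V=\mathsf B$ and $\mathbf S^2\preceq\mathbf S$. Thus $\mathbf L=\mathbf I+\mathbf S$ satisfies

$$
\mathbf I\preceq\mathbf L\preceq2\mathbf I,\qquad\mathbf L(\mathsf Y-\mathbf s\mathbf m^\top)=\mathsf U. \tag{16}
$$

If $\tau>0$, append a *silent* type with mass $\tau$, message $\mathbf y=\mathbf 0$ and $\mathbf u=-\mathbf m$, and extend $\mathbf L$ by a diagonal entry $1$. Then (16) still holds. In either case, (15) gives $\mathbf s^\top\mathsf U=\mathbf 0$. Define

$$
\mathbf L'=\mathbf L-\frac{\mathbf L\mathbf s\mathbf s^\top\mathbf L}{\mathbf s^\top\mathbf L\mathbf s}.
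$$

Then $\mathbf L'\mathbf s=\mathbf 0$ and $\mathbf L'\mathsf Y=\mathsf U$. For $\mathbf v\perp\mathbf s$,

$$
\mathbf v^\top\mathbf L'\mathbf v=\min_c(\mathbf v-c\mathbf s)^\top\mathbf L(\mathbf v-c\mathbf s)\in[\|\mathbf v\|^2,2\|\mathbf v\|^2].
$$

Hence $\mathbf I-\delta\mathbf L'$ fixes $\mathbf s$, and its other eigenvalues lie in $[1-2\delta,1-\delta]$. Row $k$ of $(\mathbf I-\delta\mathbf L')\mathsf Y$ is $\sqrt{p_k}\mathbf z_k^\top$ for every nonsilent type.

Now take $N_k$ agents of type $k$, with $N_k/N\to p_k/\|\mathbf s\|^2$. Choose orthogonal matrices $\mathbf R_N\to\mathbf I$ that map $\mathbf s/\|\mathbf s\|$ to $(\sqrt{N_k/N})_k$. Let the columns of $\mathbf E_N$ be the type indicators, scaled to unit length. Then

$$
\mathbf M_N=\mathbf E_N\mathbf R_N(\mathbf I-\delta\mathbf L')\mathbf R_N^\top\mathbf E_N^\top\in\mathcal M_\delta .
$$

If every type sends its prescribed message, each nonsilent type $k$ receives $\mathbf z_k+o(1)$ as $N\to\infty$.

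*Step 5: the silent type is absent.* Suppose $\tau>0$. Apply (3) to the principal submatrix of nonsilent agents, comparing their prescribed inputs with zero inputs. The first configuration has offsets $o(1)$. The second has root-mean-square offset at most $y_0$. Letting $N\to\infty$ gives $\|\mathsf Y\|_F\le(1+\Gamma)y_0$. By (16) and $\mathsf U=\mathbf L'\mathsf Y$,

$$
\|\mathbf m\|\le\|\mathbf s\mathbf m^\top\|_F\le\|\mathsf Y\|_F+\|\mathsf U\|_F\le3(1+\Gamma)y_0 .
$$

Thus $\mathbf m$ is interior to $\mathcal B$, contradicting $\tau>0$.

*Step 6: the bias.* Since $\tau=0$, the prescribed inputs have offsets $o(1)$ on the whole network $\mathbf M_N$. Its true equilibrium is constant on each type, by uniqueness and symmetry. By (3), the equilibrium input of type $k$ converges to $\mathbf z_k$, and the estimates converge by continuity.

The minimizer tends to zero because $f_+$ and $f_-$ have equal limiting mass. The squared bias therefore tends to $\mathbb E_\pi e/2\ge\beta^2/2$. Since $5\sqrt2<8$, (4) holds for large $N$.

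Finally, (5) follows from Lemma 2 and $1+2\delta/\varepsilon\le3\max\{1,\delta/\varepsilon\}$. ∎

### Proof of Proposition 1

Keep the notation $Y_\pm,\mathbf z_\pm^*$. For $\mathbf e\in\mathbb R^r$, let $Z(\mathbf e)$ solve

$$
\mathbf z=\tfrac14Y_+(\mathbf z)+\tfrac34\mathbf e,
$$

and put $R(\mathbf e)=Y_+(Z(\mathbf e))$. Both maps are well defined and continuous by (13). Let $\mathcal S$ be the smallest convex set that contains $\mathbf z_-^*$ and is invariant under $R$.

Suppose $\mathbf e=\sigma R(\mathbf e)+(1-\sigma)\mathbf z_-^*$ for some $\sigma\in[0,1]$. Then $\mathbf z=Z(\mathbf e)$ satisfies

$$
\mathbf z-\tfrac{1+3\sigma}4Y_+(\mathbf z)=\tfrac34(1-\sigma)\mathbf z_-^*.
$$

By (13), all such $\mathbf e$ lie in the interior of one closed ball centered at $\mathbf z_-^*$. Compose $R$ with radial retraction onto this ball. The composition maps the intersection of the ball with $\overline{\mathcal S}$ into itself, so it has a fixed point. The preceding bound shows that the retraction is inactive there.

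Thus some $\mathbf e\in\overline{\mathcal S}$ satisfies $R(\mathbf e)=\mathbf e$, which forces $Z(\mathbf e)=\mathbf z_+^*$. By continuity, some $\mathbf e\in\mathcal S$ has $O_+(Z(\mathbf e))>C-\zeta/2$.

This point is generated from $\mathbf z_-^*$ by finitely many convex combinations and applications of $R$. These operations define a lower-triangular stochastic matrix $\mathbf Q$ on types $0,\dots,J$. Type $0$ holds $f_-$ and has self-weight one. The other types hold $f_+$ and have self-weight $1/4$. The map $\mathbf z\mapsto\mathbf z-\mathbf QY(\mathbf z)$ is injective by triangularity and (13). At its zero, the last type's estimate exceeds $C-\zeta/2$.

Give type $k$ a population of $N_k=n^{J-k}$ agents. Form $\mathbf Q_n$ from $\mathbf Q$ by adding the upper entries $[\mathbf Q_n]_{lk}=[\mathbf Q]_{kl}N_k/N_l$ for $l<k$, and reducing the diagonal to preserve the row sums. Then $\mathbf Q_n\to\mathbf Q$.

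Assign weight $[\mathbf Q_n]_{kl}/N_l$ to each ordered pair of agents of types $k,l$. The resulting matrix is symmetric, and it is nonnegative for large $n$. Its eigenvalues are zeros and those of $\mathbf Q_n$, which tend to $1,1/4,\dots,1/4$. It therefore belongs to $\mathcal M_\delta$ for large $n$.

By (F2), the maps $\mathbf z-\mathbf Q_nY(\mathbf z)$ have zeros converging to the zero found above. By uniqueness, these give the network equilibria. Meanwhile, $w^*\to-C$. The last type's error thus exceeds $2C-\zeta$ for large $n$. ∎

### Proof of Lemma 4

Let $\mathbf F=\theta(\mathbf I-(1-\theta)\mathbf M)^{-1}$. It is symmetric, fixes $\mathbf 1$, and has norm at most $\min\{1,\theta/\delta\}$ on $\mathbf 1^\perp$. Eliminating the intermediate stages in (2) gives

$$
\widetilde{\mathbf w}=\mathbf F^r\psi(\widetilde{\mathbf w}).
$$

The vector $\mathbf g=(f_n'(w^*))_n$ is orthogonal to $\mathbf 1$ and has norm at most $2LC\sqrt N$. Since $\psi(w^*\mathbf 1)=w^*\mathbf 1-\mathbf g/L$,

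$$
\|\widetilde{\mathbf w}-w^*\mathbf 1\|\le(1-1/\kappa)\|\widetilde{\mathbf w}-w^*\mathbf 1\|+\|\mathbf F^r\mathbf g\|/L .
$$

This proves the bias bound.

For the drift, write $\psi_{f_n}(\widetilde w_n)=(1-\lambda_n)\widetilde w_n+\lambda_nw_n^\circ$, where $w_n^\circ$ minimizes $f_n$ and $\lambda_n\in[1/\kappa,1]$. Convexity of the square gives

$$
\|\widetilde{\mathbf w}\|^2\le\|\psi(\widetilde{\mathbf w})\|^2\le\sum_n\big[(1-\lambda_n)\widetilde w_n^2+\lambda_nC^2\big].
$$

Hence $\|\widetilde{\mathbf w}\|\le C\sqrt{\kappa N}$. Any stack of gradients of functions in $\mathcal F$ therefore has norm at most $2LC\sqrt{\kappa N}$ at $\widetilde{\mathbf w}$.

By (7), the time-$(t+1)$ update moves $\widetilde{\mathbf x}_t$ by at most $4\theta C\sqrt{\kappa N}\,c_{t+1}$. By Lemma 1, the distance to the new fixed point is at most $1/\varepsilon$ times this amount. Since $\theta/\varepsilon=2r\kappa$, the drift bound follows. ∎
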